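# Step sizes selected by the Armijo search in the projection and contraction method, with application to the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask which step sizes the Armijo search of the projection and contraction method actually selects when the operator is $K^*K$, as in the split equality problem. The method is run without a viscosity or fixed point step, and its first trial step is at least $1/\|K\|^2$. Let $\theta$ be the tolerance, $\gamma$ the backtracking factor and $\sigma$ the relaxation. The standard estimate guarantees only steps of size $\gamma\theta/\|K\|^2$. For any closed convex feasible set in a Hilbert space and $\sigma<2(1-\theta)$, we prove that either the iterates converge R-linearly in norm, or steps of size at least $1/\|K\|^2$ have positive upper density. For unconstrained problems and $\theta\le 1/2$, we show that the tolerance enters the iteration complexity additively. For unconstrained, sufficiently ill-conditioned problems with $\theta<1/2$ and $\sigma\le2(1-\theta)$, the steps of the exact search converge to the optimal constant step, provided that it is below the first trial step. If also $\theta\le1/3$, backtracking with $\gamma\ge0.9$ eventually selects between $0.6$ and $1.35$ times that step.

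**Keywords** Variational inequality · Projection and contraction method · Armijo line search · Split equality problem · Edge of stability

**Mathematics Subject Classification** 65K15 · 47J25 · 65J10 · 90C25

## 1 Introduction

Let $H$ be a real Hilbert space, $S\subset H$ a nonempty closed convex set, and $M:H\to H$ a monotone $L$-Lipschitz operator. We consider the variational inequality

$$\text{find } x\in S \quad\text{such that}\quad \langle Mx,y-x\rangle\ge0\quad\forall\,y\in S. \tag{1.1}$$

Our interest is in the case $M=K^*K$ with $K$ bounded and linear. Then $L=\|K\|^2$, and (1.1) asks for a minimizer of $\|Kx\|$ over $S$. The split equality problem of Moudafi (2014) has this form.

The extragradient method of Korpelevich (1976) solves (1.1) with a constant step in $(0,1/L)$. To avoid estimating $L$, Khobotov (1987) proposed a local test. In its Armijo form, $\lambda_k$ is the largest of the numbers $1,\gamma,\gamma^2,\dots$ for which

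$$y_k=P_S(x_k-\lambda_kMx_k)\quad\text{satisfies}\quad \lambda_k\|Mx_k-My_k\|\le\theta\|x_k-y_k\|, \tag{1.2}$$

where $\theta,\gamma\in(0,1)$. The projection and contraction method (He 1997; Solodov and Tseng 1996; Sun 1996) continues with

$$\begin{cases} d_k=x_k-y_k-\lambda_k(Mx_k-My_k),\\ x_{k+1}=x_k-\sigma\delta_kd_k,\qquad \delta_k=\langle x_k-y_k,d_k\rangle/\|d_k\|^2,\end{cases} \tag{1.3}$$

where $\sigma\in(0,2)$. Dong and Jiang (2018) applied schemes of this kind to the split equality problem. Jolaoso et al. (2020) combined (1.2)–(1.3) with a viscosity step and a demicontractive mapping, and derived a split equality algorithm in which $\|K\|$ does not appear.

The convergence analyses known to us control the size of the steps through the bound

$$\lambda_k\ge\min\{1,\gamma\theta/L\}. \tag{1.4}$$

Rate estimates such as that of Cai et al. (2014) are inversely proportional to a sum of steps, so (1.4) multiplies the iteration count by $1/\theta$. This leads to the following question.

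*Which steps does the search (1.2) really select on a split equality problem, and how are they related to the norm that it was designed to avoid?*

The closest earlier results concern the gradient method on quadratics. Akaike (1959) and Forsythe (1968) showed that the normalized gradients of steepest descent concentrate on the two extreme eigenvalues. Pronzato et al. (2006) treated Hilbert spaces. Dai and Yang (2006) considered

$$x_{k+1}=x_k-\frac{\|g_k\|}{\|Mg_k\|}\,g_k,\qquad g_k=Mx_k, \tag{1.5}$$

for a positive definite matrix $M$, and proved that its steps tend to the optimal constant step. We take from these works the idea of following the spectral measure of the residual. Their results do not cover (1.2)–(1.3), where the multiplier is quadratic in the step, the tolerance is free and the steps are rounded.

The tendency of a method to operate at its stability limit is called the edge of stability (Cohen et al. 2021). Arora et al. (2022) established it for normalized gradient descent. Roulet et al. (2023) found that the Armijo rule based on function values stays below that limit. Malitsky and Mishchenko (2024) bounded the sum of the steps from below for a different adaptive rule.

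We answer the question for $M=K^*K$ and $L\ge1$. To our knowledge, the following results are new.

- For every closed convex $S$ and $\sigma<2(1-\theta)$, either the method converges R-linearly in norm, or the search leaves the classical range $(0,1/L)$ on a set of positive upper density (Theorem 3.4). This holds however small $\theta$ is.
- For $S=H$, $\theta\le1/2$ and all $\gamma,\sigma$, the complexity $O(1/(\theta\varepsilon))$ given by (1.4) improves to $O(1/\varepsilon)$ plus a term logarithmic in $1/\varepsilon$. Only that last term depends on $\theta$ (Theorems 3.5 and 4.1).
- For $S=H$, sufficiently ill-conditioned problems and explicit parameter ranges, the exact version of the search converges to the optimal constant step, and fine backtracking stays within fixed factors of it (Theorem 3.8). In the ill-posed case the step parameters determine $\|K\|$ for generic starting points (Corollary 4.2).

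All results concern (1.2)–(1.3), that is, Steps 1 and 2 of the algorithm of Jolaoso et al. (2020). We make no claim about their third step.

## 2 Preliminaries

We write $P_S$ for the metric projection onto $S$, $N_S$ for the normal cone and $\iota_S$ for the indicator function. Thus $y=P_Sx$ if and only if $y\in S$ and $x-y\in N_S(y)$. We use three known results.

**Lemma 2.1** (Gafni and Bertsekas 1984) *For $x,g\in H$ and $t>0$,*

$$\min\{1,t\}\|x-P_S(x-g)\|\le\|x-P_S(x-tg)\|\le\max\{1,t\}\|x-P_S(x-g)\|.$$

**Lemma 2.2** (Brezis 1973, Chapter III) *Let $F$ be proper, convex and lower semicontinuous, and let $v\in\partial F(y)$. There is a Lipschitz curve $z:[0,\infty)\to H$ with $z(0)=y$ whose right derivative $-u(t)$ exists and satisfies $u(t)\in\partial F(z(t))$ for all $t\ge0$. The function $\|u(t)\|$ is nonincreasing, $\|u(0)\|\le\|v\|$, and*

$$F(z(t))-F(z(t+h))=\int_t^{t+h}\|u\|^2\qquad(t,h\ge0).$$

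**Lemma 2.3** (Hardy et al. 1952)

(i) *(Hardy) If $\eta_j\ge0$, then $\sum_n\big(\frac1n\sum_{j\le n}\eta_j\big)^2\le4\sum_j\eta_j^2$.*

(ii) *(Chebyshev) If $\nu$ is a probability measure on a compact interval and $\phi,\psi$ are nondecreasing, then $\int\phi\psi\,d\nu\ge\int\phi\,d\nu\int\psi\,d\nu$.*

We also need some scalar estimates. Put $\tau_0=(1+\sqrt2)/2<1.21$.

**Lemma 2.4** *Let $0<s\le2$, $p(t)=1-st(1-t)$, $0\le u\le1/2$ and $t>u$. Put $\tau=t+u$, $\zeta=(t-u)/\tau$ and $q=p(t)/p(u)$. Then:*

(i) $|\tau/q-1|\le|\tau-1|$;

(ii) *if $t\le1/2$, then $\min p=p(1/2)\ge2t\,p(t)$;*

(iii) *if $\tau\le1$, then $\tau\,p(u)\le\tau_0\min_{t'\ge t}p(t')$;*

(iv) *if $1\le\tau\le\bar\tau\le1.35$, then $q/\tau\le\max\{1,\ 1/\bar\tau+(\bar\tau-1)\min\{4\zeta,2.1\}\}<1.48$.*

***Proof*** We have $p\ge1/2$ and $q=1+s'\tau(\tau-1)$, where $s'=s\zeta/p(u)$.

(i) Since $\tau-q=(\tau-1)(1-s'\tau)$, it suffices to show that $|1-s'\tau|\le q$. This follows from $q-(1-s'\tau)=s'\tau^2$ and

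$$p(u)(q+1-s'\tau)=2-s(2t-t^2-u^2)\ge2-s.$$

(ii) The derivative of $tp(t)$ is at least $1-s/3>0$.

(iii) The minimum is attained at $t'=\max\{t,1/2\}\in[1/2,1-u]$. As $t'(1-t')\ge u(1-u)$, the ratio $p(u)/p(t')$ is nondecreasing in $s$, so we may take $s=2$. Then

$$\tau p(u)\le(t'+u)p(u)\le t'+u-u(1-u)(1+2u)\le t',$$

while $p(t')/t'=1/t'-2+2t'\ge2\sqrt2-2=1/\tau_0$.

(iv) We have $s'\le2\zeta/(1-2u+2u^2)\le4\zeta$. Also $\zeta=1-2u/\tau\le1-1.48u$ and

$$2.1(1-2u+2u^2)-2(1-1.48u)=0.1-1.24u+4.2u^2>0,$$

so $s'\le2.1$. Now use $q/\tau=1/\tau+s'(\tau-1)$ and the convexity of $\tau\mapsto1/\tau+c(\tau-1)$ for fixed $c$. □

## 3 Main results

From now on $K$ is a bounded linear operator from $H$ to another Hilbert space, $M=K^*K$ and $L=\|K\|^2\ge1$. Any first trial step $\lambda\ge1/L$ can be reduced to the value $1$ by rescaling $K$. We study a scheme slightly more general than (1.2)–(1.3).

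---

**Algorithm 3.1**

*Step 0:* Choose $x_1\in H$, $\theta,\gamma\in(0,1)$ and $0<\underline s\le\bar s$. Set $k=1$.

*Step 1:* Let $\lambda_k$ be the largest of $1,\gamma,\gamma^2,\dots$ for which

$$y_k=P_S(x_k-\lambda_kMx_k),\quad e_k=x_k-y_k\quad\text{satisfy}\quad\lambda_k\|Me_k\|\le\theta\|e_k\|. \tag{3.1}$$

*Step 2:* Choose $s_k\in[\underline s,\bar s]$ and compute

$$d_k=e_k-\lambda_kMe_k,\qquad x_{k+1}=x_k-s_kd_k. \tag{3.2}$$

Increase $k$ by one and return to Step 1.

---

If $e_k=0$, then $x_k$ solves (1.1). We assume that this never happens. When $S=H$ we also allow $\gamma=1$, by which we mean the *exact search*: $\lambda_k$ is the largest number in $(0,1]$ satisfying (3.1).

Each result uses one of the following conditions:

(C1) $\gamma<1$ and $\bar s<2$;

(C2) $S=H$, $\theta\le1/2$ and $\bar s\le4$;

(C3) $S=H$, $\bar s\le2$, and either $\gamma=1$ and $\theta<1/2$, or $\gamma\ge0.9$ and $\theta\le1/3$.

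***Remark 3.2*** The inequality $\|e_k-d_k\|\le\theta\|e_k\|$ gives $1/2\le\delta_k\le1/(1-\theta)$. Hence (1.3) is the case $s_k=\sigma\delta_k$, with $\underline s=\sigma/2$ and $\bar s=\sigma/(1-\theta)$. The choice $s_k=1$ gives the method of Tseng (2000), which for $S=H$ is the extragradient method.

We begin with an arbitrary feasible set. The residual $r(x)=\|x-P_S(x-Mx/L)\|$ is $2$-Lipschitz. Under (C1) we have $\|x_{k+1}-x_k\|\le4\|e_k\|$, so Lemma 2.1 gives

$$r(x_{k+1})\le9\max\{1,\lambda_kL\}\,r(x_k). \tag{3.3}$$

Fix $\epsilon\in(0,1)$. Call step $k$ *short* if $\lambda_kL\le1-\epsilon$, and *long* otherwise. The next proof compares the iterates with a gradient flow, a standard device surveyed by Peypouquet and Sorin (2010).

**Lemma 3.3** *Assume (C1). There is an integer $N$, depending only on $\theta,\gamma,\underline s,\bar s,\epsilon$, with the following property. If steps $k,\dots,k+N-1$ are short, then $r(x_j)\le r(x_k)/2$ for some $j$ with $k<j\le k+N$.*

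***Proof*** Take $k=1$. A short step is less than $1$, so $\lambda_j/\gamma$ was tried and rejected for each $j\le N$. Replace $K$ by $K/\sqrt L$, multiply all trial steps by $L$, and dilate $S$ and the iterates. We may then assume that

$$L=1,\qquad r(x_1)=1,\qquad\gamma\theta\le\lambda_j\le1-\epsilon.$$

Suppose that $r(x_j)>1/2$ for all $j\le N$. By Lemma 2.1, $\|e_j\|\ge\gamma\theta/2$ and $\|e_1\|\le1$. All implied constants below depend only on the five parameters in the statement.

Let $F=\frac12\|K\cdot\|^2+\iota_S$. By (3.1),

$$n_j:=e_j/\lambda_j-Mx_j\in N_S(y_j),\qquad d_j/\lambda_j=My_j+n_j\in\partial F(y_j).$$

Let $z,u$ be given by Lemma 2.2 with $z(0)=y_1$. Then $\|u\|\le1/(\gamma\theta)$.

*The flow is nearly straight on most intervals.* Put $c=(z(t)-z(t+h))/h$, so that $\|c\|\le\|u(t)\|$. The energy identity and the subgradient inequality for $\iota_S$ give

$$h\|u(t+h)\|^2\le F(z(t))-F(z(t+h))\le h\langle u(t),c\rangle-\tfrac{h^2}{2}\|Kc\|^2.$$

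Therefore

$$\|u(t)-c\|^2+h\|Kc\|^2\le2\big(\|u(t)\|^2-\|u(t+h)\|^2\big). \tag{3.4}$$

Define

$$t_1=0,\quad t_{j+1}=t_j+s_j\lambda_j,\quad u_j=u(t_j+\lambda_j),\quad\eta_j=\big(\|u(t_j)\|^2-\|u(t_j+3)\|^2\big)^{1/2}.$$

The intervals $[t_j,t_j+3]$ have bounded overlap, so $\sum_{j\le N}\eta_j^2=O(1)$.

Applying (3.4) at $t_j$ gives $Ku(t_j)=O(\eta_j)$ and $z(t_j+h)=z(t_j)-hu(t_j)+O(\eta_j)$ for $0\le h\le3$. Applying it again at $t\in[t_j,t_j+2]$, with $h=1$, gives $u(t)=u(t_j)+O(\eta_j)$. Hence

$$Ku_j=O(\eta_j),\qquad u(t)=u_j+O(\eta_j)\quad(t_j\le t\le t_j+2). \tag{3.5}$$

In particular, $u_{j+1}=u_j+O(\eta_j+\eta_{j+1})$.

*The iterates acquire the velocity of the flow.* Put

$$\tilde e_j=e_j-\lambda_ju_j,\quad\tilde d_j=d_j-\lambda_ju_j,\quad\Delta_j=x_j-z(t_j),\quad\Delta_j'=y_j-z(t_j+\lambda_j)+\tilde e_j.$$

By (3.5),

$$\Delta_j'=\Delta_j+O(\eta_j),\qquad\Delta_{j+1}=\Delta_j'-s_j\tilde d_j+O(\eta_j),\qquad\tilde d_j=G_j\tilde e_j+O(\eta_j),$$

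where $G_j=I-\lambda_jM$. Monotonicity of $\partial F$ yields $\langle\tilde d_j,\Delta_j'\rangle\ge\langle\tilde d_j,\tilde e_j\rangle$. Since $\epsilon I\le G_j\le I$, we have $2G_j-s_jG_j^2\ge(2-\bar s)\epsilon I$. By Young's inequality, there is a constant $c_0>0$ such that

$$\|\Delta_j'-s_j\tilde d_j\|^2\le\|\Delta_j'\|^2-c_0\|\tilde e_j\|^2+O(\eta_j^2).$$

Thus $V_j=(\|\Delta_j\|^2+c_0\sum_{i<j}\|\tilde e_i\|^2)^{1/2}$ satisfies $V_1\le1$ and $V_{j+1}\le V_j+O(\eta_j)$. It follows that

$$B_n:=\sum_{j\le n}(\|\tilde e_j\|^2+\eta_j^2)=O\Big(1+\big(\textstyle\sum_{j\le n}\eta_j\big)^2\Big).$$

By Hardy's inequality, $\sum_{n\le N}B_n/n^2=O(1)$, uniformly in $N$.

Fix $N_0$ with $(N_0-1)\underline s\gamma\theta\ge1/\gamma$, and let $\beta\in(0,1)$. If $N$ is large enough in terms of $\beta$ and the parameters, there is a block of $N_0$ consecutive indices in $[1,N]$ on which $\|\tilde e_l\|\le\beta$ and $\eta_l\le\beta$. Otherwise $B_n\ge\lfloor n/N_0\rfloor\beta^2$ for all $n\le N$, and the harmonic series gives a contradiction.

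*On this block a rejected step passes the test.* Let $j$ and $i$ be the first and last indices of the block, and put $\lambda'=\lambda_j/\gamma$. We have $Mu_j=O(\beta)$, and both $e_l$ and $d_l$ equal $\lambda_lu_j+O(\beta)$ throughout the block. Consequently,

$$y_j=x_j-\lambda_ju_j+O(\beta),\qquad y_i=x_j-(t_i-t_j+\lambda_i)u_j+O(\beta),\qquad n_i-n_j=O(\beta).$$

As $\lambda_j<\lambda'\le t_i-t_j$, some point $y$ of the segment $[y_j,y_i]\subset S$ equals $x_j-\lambda'u_j+O(\beta)$. Then

$$x_j-\lambda'Mx_j=y+\lambda'n_j+O(\beta).$$

For $\hat y=P_S(y+\lambda'n_j)$, the normal cone inequalities at $\hat y$, $y_j$ and $y_i$ give

$$\|\hat y-y\|^2\le\lambda'\langle n_j,\hat y-y\rangle\le\lambda'\langle n_j,y_j-y\rangle\le\lambda'\langle n_j-n_i,y_j-y_i\rangle=O(\beta).$$

The residual of the rejected trial is therefore

$$e'=x_j-P_S(x_j-\lambda'Mx_j)=\lambda'u_j+O(\sqrt\beta)=e_j/\gamma+O(\sqrt\beta).$$

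Hence $\|e'\|\ge\theta/2-O(\sqrt\beta)$ and $\|Me'\|=O(\sqrt\beta)$. For small $\beta$, the step $\lambda'$ satisfies (3.1). This is a contradiction. □

**Theorem 3.4** *Assume (C1), and let $\ell_n$ be the number of $k\le n$ with $\lambda_kL>1-\epsilon$. There are constants $c_1\ge1$ and $\rho\in(0,1)$, depending only on $\theta,\gamma,\underline s,\bar s,\epsilon$, such that*

$$r(x_{n+1})\le c_1\rho^n(c_1L)^{\ell_n}r(x_1)\qquad(n\ge1). \tag{3.6}$$

*In particular, either $\{x_k\}$ converges R-linearly in norm to a solution of (1.1), or the set $\{k:\lambda_k\ge1/\|K\|^2\}$ has positive upper density.*

***Proof*** In a run of $h$ consecutive short steps, apply Lemma 3.3 repeatedly until fewer than $N$ steps remain, and then use (3.3). The run multiplies $r$ by at most $2\cdot9^N2^{-h/N}$. Among the first $n$ steps there are at most $\ell_n+1$ maximal runs, of total length $n-\ell_n$. Each long step multiplies $r$ by at most $9L$. This proves (3.6) with $\rho=2^{-1/N}$.

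Now choose $\epsilon$ so that no power of $\gamma$ lies in $((1-\epsilon)/L,1/L)$. If the stated set has density zero, then $\ell_n=o(n)$ and $r(x_n)$ decays geometrically. Since $\|x_{n+1}-x_n\|\le4L\,r(x_n)$, the iterates converge R-linearly to a zero of $r$. □

For the rest of this section, $S=H$. Put $g_k=Mx_k$ and $\omega_k=\|Mg_k\|/\|g_k\|$. Algorithm 3.1 then gives

$$g_{k+1}=p_k(M)g_k,\qquad p_k(\mu)=1-s_k\lambda_k\mu(1-\lambda_k\mu), \tag{3.7}$$

$$\lambda_k\le1,\qquad\lambda_k\omega_k\le\theta,\qquad\lambda_k\omega_k\ge\gamma\theta\ \text{ whenever }\lambda_k<1. \tag{3.8}$$

The following estimate holds for all $n$. Its constants $\gamma\underline s/5$ and $25$ do not involve $\theta$.

**Theorem 3.5** *Assume (C2), and put $\Theta=\theta^{-1}\sqrt{\log_2(1/\theta)}$. For every $n\ge1$,*

$$\frac{\gamma\underline s}{5}\,n\le25L\sum_{k=1}^n\lambda_k+\Theta\left(1+\log\frac{\|g_1\|}{\min_{k\le n}\|g_k\|}\right). \tag{3.9}$$

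***Proof*** Let $J\ge0$ be the integer with $2\theta\le2^{-J}<4\theta$. For $0\le j<J$, let $E_j$ be the spectral projection of $M$ for $(2^{-j-1}L,2^{-j}L]$, and let $E_J$ be the one for $[0,2^{-J}L]$. Put

$$t_k=\lambda_kL,\qquad c=\gamma\underline s/5,\qquad\rho_k=\|E_Jg_k\|,\qquad\Psi_k=\sum_{j<J}\|E_jg_k\|\le\sqrt J\,\|g_k\|.$$

Suppose first that $t_k>1$. Then $\|g_k-E_Jg_k\|\le\|Mg_k\|/(2\theta L)\le\|g_k\|/2$, so $\|g_k\|\le2\rho_k$. From $0\le p_k(\mu)\le1+4\lambda_k^2\mu^2$ and (3.8), we obtain

$$\|E_jg_{k+1}\|\le\|E_jg_k\|+8\cdot2^{-j}\theta t_k\rho_k\qquad(0\le j\le J).$$

Thus $\Psi_{k+1}\le\Psi_k+16\theta t_k\rho_k$ and $\rho_{k+1}\le(1+32\theta^2t_k)\rho_k$.

If $t_k\le1$, then $0\le p_k\le1$ on $[0,L]$, and neither $\Psi_k$ nor $\rho_k$ increases.

If moreover $t_k\le\gamma/8$, then $\lambda_k<1$ and $p_k(\mu)\le1-\frac78\underline s\lambda_k\mu$ on $[0,L]$. By (3.8),

$$\Psi_k-\Psi_{k+1}\ge\tfrac7{16}\underline s\sum_{j<J}\lambda_k\|ME_jg_k\|\ge\tfrac7{16}\underline s(\gamma\theta-4\theta t_k)\|g_k\|\ge c\theta\|g_k\|.$$

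Define $R_1=\|g_1\|$ and $R_{k+1}=\min\{\|g_{k+1}\|,(1+32\theta^2t_k)R_k\}$. By induction, $\rho_k\le R_k\le\|g_k\|$ and $R_n\ge\min_{k\le n}\|g_k\|$. Since $c\le4\gamma/5$, in every case

$$\frac{\Psi_{k+1}-\Psi_k}{R_k}\le\theta(17t_k-c). \tag{3.10}$$

If $R_k<R_{k-1}$, then $R_k=\|g_k\|$, and so

$$\Psi_k\Big(\frac1{R_k}-\frac1{R_{k-1}}\Big)\le\sqrt J\log\frac{R_{k-1}}{R_k}.$$

For the other indices the left side is nonpositive. The total decrease of $\log R_k$ up to time $n$ is at most $\log(R_1/R_n)+32\theta^2\sum_{k\le n}t_k$. Summing (3.10) by parts therefore gives

$$cn\le(17+32\theta\sqrt J)\sum_{k\le n}t_k+\frac{\sqrt J}{\theta}\Big(1+\log\frac{R_1}{R_n}\Big).$$

Finally, $\theta\sqrt J\le2^{-J-1}\sqrt J\le1/4$ and $J\le\log_2(1/\theta)$. □

We now assume (C3) and study the individual steps. Let $\nu_k$ be the spectral measure of $M$ at the unit vector $g_k/\|g_k\|$. Then

$$\omega_k^2=\int\mu^2\,d\nu_k,\qquad d\nu_{k+1}=\frac{p_k^2\,d\nu_k}{\int p_k^2\,d\nu_k}.$$

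Since $p_k\ge1/2$, all the $\nu_k$ have the same support. Let $m$ and $\Lambda$ be its smallest and largest points, and assume that $m<\Lambda$.

We use the following facts repeatedly. The steps lie in a compact subset of $(0,1]$, and $\lambda_km\le\theta<1/2$. The functions $\log p_k$ are uniformly bounded and uniformly Lipschitz on $[m,\Lambda]$. At step $k$, the unnormalized mass $\|g_k\|^2\nu_k(I)$ of an interval $I$ is multiplied by a number between $\inf_Ip_k^2$ and $\sup_Ip_k^2$. Lastly,

$$p_k(\mu')-p_k(\mu)=s_k\lambda_k(\mu'-\mu)\big(\lambda_k(\mu+\mu')-1\big). \tag{3.11}$$

We call an open interval *vanishing* if $\nu_k(I)\to0$ for each of its compact subsets $I$.

**Lemma 3.6** *Assume (C3). If $m<a\le\Lambda$ and $(m,a)$ is vanishing, then $\limsup_k\lambda_k(m+a)\le\tau_0/\gamma$.*

***Proof*** Fix $c\in(m,a)$ and put

$$\phi(\mu)=(\mu^2-m^2)\mathbf 1_{[c,\Lambda]}(\mu),\quad\tilde\omega_k^2=m^2+\int\phi\,d\nu_k,\quad\underline q_k=\min\Big\{1,\min_{\mu\ge c}\frac{p_k(\mu)}{p_k(m)}\Big\}.$$

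Then $0\le\omega_k-\tilde\omega_k\to0$. The function $\hat p_k=\max\{p_k,p_k(m)\}$ is nondecreasing on $[m,\Lambda]$, and $p_k\ge\underline q_k\hat p_k$ on $[c,\Lambda]$. Chebyshev's inequality gives

$$\int\phi\,d\nu_{k+1}\ge\underline q_k^2\,\frac{\int\phi\hat p_k^2\,d\nu_k}{\int\hat p_k^2\,d\nu_k}\ge\underline q_k^2\int\phi\,d\nu_k.$$

Hence $\tilde\omega_{k+1}\ge\underline q_k\tilde\omega_k$. By (3.11), $\underline q_k=1$ whenever $\lambda_k(m+c)>1$.

We claim that $\lambda_j(m+c)\le1$ for infinitely many $j$. Otherwise, for all large $k$, we have $p_k\le p_k(c)$ on $[m,c]$, while $p_k$ exceeds $p_k(c)$ by a fixed amount near $\Lambda$. Then $\nu_k([m,c])\to0$, so $\limsup\lambda_k\le\theta/c<1/(m+c)$, a contradiction.

For large $k$, let $j<k$ be the last index with $\lambda_j(m+c)\le1$. Then $j\to\infty$ with $k$, and $\tilde\omega_k\ge\underline q_j\tilde\omega_j$. If $\lambda_j=1$, then $\lambda_k(m+c)\le1$. Otherwise $\omega_j\ge\gamma\theta/\lambda_j\ge\gamma\theta$, and Lemma 2.4(iii) gives

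$$\lambda_k(m+c)\le\frac{\theta(m+c)}{\tilde\omega_k}\le(1+o(1))\frac{\lambda_j(m+c)}{\gamma\underline q_j}\le(1+o(1))\frac{\tau_0}\gamma.$$

Letting $c\uparrow a$ finishes the proof. □

**Lemma 3.7** *Under (C3), the interval $(m,\Lambda)$ is vanishing.*

***Proof*** Let $a\in[m,\Lambda]$ be maximal such that $(m,a)$ is vanishing. For $\mu\ge m$ we have $\lambda_k(m+\mu)\le2\theta+\mu-m$. By (3.11), $p_k$ is smaller than $p_k(m)$ by a fixed amount on each compact subset of $(m,m+1-2\theta)$. Comparison with the mass near $m$ shows that $a>m$.

Suppose that $a<\Lambda$. Put $t_k=\lambda_ka$ and $\tau_k=\lambda_k(m+a)$. For small $\eta>0$, put $b_k=\nu_k([m,m+\eta])>0$. We shall construct positive numbers $\Phi_k=O(\|g_k\|^2)$ such that, for all large $k$,

$$\log\frac{\Phi_{k+1}}{\Phi_k}\ge2\log p_k(a)+\epsilon_0\mathbf 1_{\{t_k<1/2\}}-O(\eta). \tag{3.12}$$

Here $\epsilon_0>0$ and the constant in $O(\eta)$ are independent of $\eta$ and $k$.

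By (3.11), $p_k(m)\ge p_k(a)$ when $\tau_k\le1$. When $t_k<1/2$, the ratio $p_k(m)/p_k(a)$ exceeds $1$ by a fixed amount.

*Case I: $m+a\le1$ or $\theta(m+a)\le m$.* Then $\tau_k\le1$ for all $k$, and $\Phi_k=\|g_k\|^2b_k$ satisfies (3.12).

*Case II: $m+a>1$ and $\theta(m+a)>m$.* Define

$$w(\mu)=\frac{\mu^2-m^2}{a^2-m^2},\qquad w_1=w(\theta(m+a))\in(0,1),\qquad w_2=w(2\gamma\theta a),\qquad\zeta=\frac{a-m}{a+m}.$$

Let $\bar\tau=1.21$ if $\gamma=1$, and $\bar\tau=1.35$ otherwise. By Lemma 3.6, $\tau_k\le\bar\tau$ for large $k$. Let $\bar q$ be the maximum appearing in Lemma 2.4(iv). We first check that

$$\bar q^{\,2}\frac{w_1}{1-w_1}<w_2. \tag{3.13}$$

If $\gamma=1$, both $w_2/w_1$ and $1-w_1$ are nonincreasing in $\theta$. Evaluating them at $\theta=1/2$ gives

$$\frac{w_2(1-w_1)}{w_1}\ge\frac{2+\zeta}{2-\zeta}.$$

For $\zeta\le1/2$ we have $\bar q\le1+\zeta/2$, and for $\zeta\ge1/2$ we have $\bar q^{\,2}<1.27^2<5/3$. Each bound implies (3.13).

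If $\gamma\ge0.9$ and $\theta\le1/3$, put $x=m/a$. Then

$$w_1\le\frac{1+2x-8x^2}{9(1-x^2)}\le\frac17,$$

so $\bar q^{\,2}/(1-w_1)<2.6$. Now (3.13) follows from

$$\frac{1-x^2}{\theta^2}(w_2-2.6w_1)\ge0.64-5.2x+11.8x^2>0.$$

Choose $\kappa$ strictly between the two sides of (3.13), and put

$$W_k=\int_{[a-\eta,\Lambda]}w\,d\nu_k,\qquad\Phi_k=\|g_k\|^2\min\{W_k,\kappa b_k\}.$$

Since $(m,a)$ is vanishing, $W_k=w(\omega_k)+o(1)$ and $b_k\ge1-W_k-o(1)$. Moreover,

$$\Phi_{k+1}\ge\exp(-O(\eta))\,\|g_k\|^2\min\Big\{W_k\min_{\mu\ge a}p_k(\mu)^2,\ \kappa b_kp_k(m)^2\Big\}. \tag{3.14}$$

We verify (3.12) in three ranges.

(a) Let $t_k\ge1/2$ and $\tau_k\le1$. Then $\min_{\mu\ge a}p_k=p_k(a)\le p_k(m)$, and (3.12) follows from (3.14).

(b) Let $\tau_k>1$. Then $t_k>1/2$, so again $\min_{\mu\ge a}p_k=p_k(a)$. By (3.8), $\omega_k\le\theta(m+a)/\tau_k$. Hence $W_k\le w_1/\tau_k^2+o(1)$ and $b_k\ge1-w_1-o(1)$. For large $k$, Lemma 2.4(iv) gives

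$$\frac{p_k(a)^2}{p_k(m)^2}W_k\le\bar q^{\,2}w_1+o(1)\le\kappa b_k.$$

Both entries of the minimum in (3.14) are thus at least $p_k(a)^2W_k$.

(c) Let $t_k<1/2$. Then $\tau_k<1<m+a$, so $\lambda_k<1$ and $\omega_k\ge2\gamma\theta a/(2t_k)$. Hence $(2t_k)^2W_k\ge w_2-o(1)$. By Lemma 2.4(ii), the first entry in (3.14) is at least $(w_2-o(1))p_k(a)^2$. Since $w_2>\kappa\ge\kappa b_k$, both entries exceed $\kappa b_kp_k(a)^2$ by a fixed factor greater than $1$.

This proves (3.12).

Now let $T_k$ and $U_k$ be the unnormalized masses of $[\Lambda-\eta,\Lambda]$ and $[a-\eta,a+\eta]$. Then $T_k>0$. By (3.11), the quantity $2\log(p_k(\Lambda)/p_k(a))$ is at least some $\epsilon_1>0$ when $t_k\ge1/2$. It is always at least $-c_2$ for some $c_2>0$. Choose $\alpha\in(0,1)$ such that

$$\epsilon_2:=\min\{\alpha\epsilon_1,\ (1-\alpha)\epsilon_0-\alpha c_2\}>0.$$

By (3.12), each sufficiently late step multiplies $U_k/(\Phi_k^{1-\alpha}T_k^\alpha)$ by at most $\exp(-\epsilon_2+O(\eta))$. For small $\eta$ this ratio tends to zero. Its denominator is $O(\|g_k\|^2)$, so $\nu_k([a-\eta,a+\eta])\to0$. This contradicts the maximality of $a$. □

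**Theorem 3.8** *Assume (C3). Let $m$ and $\Lambda$ be the extreme points of the support of $\nu_1$, and suppose that*

$$m+\Lambda>1,\qquad m<\gamma\theta(m+\Lambda). \tag{3.15}$$

*Then:*

(i) *$0.6<\lambda_k(m+\Lambda)<1.35$ for all large $k$;*

(ii) $\displaystyle\lim_{n\to\infty}\Big(\prod_{k\le n}\frac{p_k(\Lambda)}{p_k(m)}\Big)^{1/n}=1$;

(iii) *for the exact search, $\displaystyle\lim_{k\to\infty}\lambda_k=\frac1{m+\Lambda}$.*

***Proof*** Condition (3.15) implies $m<\Lambda$. Put

$$\tau_k=\lambda_k(m+\Lambda),\quad q_k=\frac{p_k(\Lambda)}{p_k(m)},\quad\xi_k=\frac{\theta(m+\Lambda)}{\omega_k},\quad h_k=\frac{\nu_k([\Lambda-\eta,\Lambda])}{\nu_k([m,m+\eta])}.$$

By (3.8),

$$\min\{m+\Lambda,\gamma\xi_k\}\le\tau_k\le\xi_k. \tag{3.16}$$

Lemmas 3.6 and 3.7 give $\limsup\tau_k\le\tau_0/\gamma<1.35$. For small $\eta$ we also have

$$\omega_k^2=\frac{m^2+h_k\Lambda^2}{1+h_k}+o(1),\qquad\log\frac{h_{k+1}}{h_k}=2\log q_k+O(\eta).$$

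Let $k$ be large. If $h_k$ is large, then $\omega_k$ is near $\Lambda$, and $\tau_k<1$ because $\theta<1/2$. If $h_k$ is small, then $\omega_k$ is near $m$, and $\tau_k>1$ by (3.15) and (3.16). Both inequalities hold with a margin independent of $\eta$. By (3.11), for small $\eta$, the sequence $\log h_k$ decreases when it is large and increases when it is very negative. Its increments are bounded, so it is bounded. Hence $\limsup_n|\frac1n\sum_{k\le n}\log q_k|=O(\eta)$, which proves (ii).

It also follows that every weak cluster point of $\{\nu_k\}$ has masses $1-w$ at $m$ and $w$ at $\Lambda$, with $0<w<1$. In particular, $\{\xi_k\}$ is bounded.

Consider a subsequence along which $\nu_k,\lambda_k,s_k$ converge. Write $\omega,\tau,q,\xi,\xi^+$ for the limits of $\omega_k,\tau_k,q_k,\xi_k,\xi_{k+1}$. With $w'=w\Lambda^2/\omega^2\in(w,1]$, we have

$$\Big(\frac{\xi}{\xi^+}\Big)^2=\frac{1+w'(q^2-1)}{1+w(q^2-1)}.$$

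Thus $\xi^+=\xi$ if $q=1$. Otherwise $\xi^+$ lies strictly between $\xi$ and $\xi/q$.

To prove (i), choose the subsequence so that $\xi^+=\liminf\xi_k$. Then $\xi^+\le\xi$, so $q\ge1$ and $\tau\ge1$. By Lemma 2.4(iv),

$$\xi^+\ge\xi/q\ge\tau/q>1/1.48.$$

Since $0.9/1.48>0.6$, the lower bound follows from (3.16).

To prove (iii), let $\gamma=1$, so that $\tau=\min\{m+\Lambda,\xi\}$. Choose the subsequence so that $|\xi^+-1|=D:=\limsup|\xi_k-1|$. We have

$$|\xi/q-1|\le|\xi-1|\le D.$$

For $\xi=\tau$ this is Lemma 2.4(i). Otherwise $\xi>\tau>1$, and the same lemma gives $\xi>\xi/q\ge\tau/q\ge2-\tau\ge2-\xi$.

If $q\ne1$, then $\xi^+$ lies strictly between two points of $[1-D,1+D]$, which is impossible. Hence $q=1$, so $\tau=\xi=\xi^+=1$ and $D=0$. □

***Remark 3.9*** For every fixed $s\in(0,2]$, the step $\lambda=1/(m+\Lambda)$ minimizes

$$\max_{m\le\mu\le\Lambda}|1-s\lambda\mu(1-\lambda\mu)|.$$

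It is the only minimizer if $m>0$, and it is the largest stable step if $m=0$. The exact search therefore finds the optimal constant step, and the limit does not depend on $\theta$ or $\sigma$. The second condition in (3.15) holds whenever $m=0$ or $\Lambda/m\ge1/(\gamma\theta)$.

## 4 Application to the split equality problem

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. The split equality problem is

$$\text{find }x=(x^1,x^2)\in C\times Q\quad\text{such that}\quad Ax^1=Bx^2. \tag{4.1}$$

Take $H=H_1\times H_2$, $S=C\times Q$ and $Kx=Ax^1-Bx^2$. Then $L=\|AA^*+BB^*\|$, which we still assume to be at least $1$. The scheme (1.2)–(1.3) consists of the first two steps of Algorithm 4.5 in Jolaoso et al. (2020).

By Remark 3.2, Theorem 3.4 applies to all $C$ and $Q$ when $\sigma<2(1-\theta)$. The next two results concern $C=H_1$ and $Q=H_2$. If the iterates of a constrained problem converge in norm to a solution in the interior of $S$, the projection is eventually inactive, so the tail of the sequence is also an unconstrained orbit.

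**Theorem 4.1** *Let $C=H_1$, $Q=H_2$, $\theta\le1/2$, $\gamma\in(0,1]$ and $\sigma\in(0,2)$. Let $\{x_k\}$ and $\{y_k\}$ be generated by (1.2)–(1.3). Put $x^*=P_{\ker K}x_1$ and $D=\|x_1-x^*\|$. There is a constant $c_3$, depending only on $\gamma$ and $\sigma$, such that the following hold for all $\varepsilon\in(0,1/2]$.*

(i) *We have $\min_{k\le n}\|Ay_k^1-By_k^2\|^2\le\varepsilon LD^2$ whenever*

$$n\ge c_3\Big(\frac1\varepsilon+\Theta\log\frac1\varepsilon\Big).$$

(ii) *If $\|Kx\|^2\ge m_0\|x\|^2$ on $(\ker K)^\perp$ for some $m_0>0$, then $\|x_{n+1}-x^*\|\le\varepsilon D$ whenever*

$$n\ge c_3\Big(\frac L{m_0}\log\frac1\varepsilon+\Theta\log\frac L{m_0\varepsilon}\Big).$$

***Proof*** Condition (C2) holds with $\underline s=\sigma/2$. We have $d_k=\lambda_kMy_k$ and $\langle d_k,e_k\rangle\ge\|e_k\|^2/2$. With $c=\sigma(2-\sigma)/4$,

$$\begin{aligned}\|x_{k+1}-x^*\|^2&=\|x_k-x^*\|^2-2s_k\lambda_k\|Ky_k\|^2-s_k(2-\sigma)\langle d_k,e_k\rangle\\&\le\|x_k-x^*\|^2-c\big(\lambda_k\|Ky_k\|^2+\|e_k\|^2\big).\end{aligned} \tag{4.2}$$

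Also $\|g_1\|\le LD$.

(i) Suppose that $\|Ky_k\|^2>\varepsilon LD^2$ for all $k\le n$. By (4.2), $L\sum_{k\le n}\lambda_k\le1/(c\varepsilon)$ and $\|y_k-x^*\|\le(1+c^{-1/2})D$. Moreover,

$$\varepsilon LD^2<\langle My_k,y_k-x^*\rangle\le\tfrac32(1+c^{-1/2})D\|g_k\|.$$

So $\|g_1\|/\|g_k\|=O(1/\varepsilon)$, and (3.9) bounds $n$ as required.

(ii) The vectors $x_k-x^*$, $y_k-x^*$ and $g_k$ lie in $(\ker K)^\perp$, and $\lambda_km_0\le\theta$. Hence (4.2) gives

$$\|x_{k+1}-x^*\|^2\le(1-cm_0\lambda_k/2)\|x_k-x^*\|^2.$$

If $\|x_{n+1}-x^*\|>\varepsilon D$, then $\sum_{k\le n}\lambda_k\le4(cm_0)^{-1}\log(1/\varepsilon)$, and $\|g_k\|\ge m_0\varepsilon D$ for all $k\le n$. Again (3.9) applies. □

Combining (4.2) with the standard bound (1.4) gives only $O(1/(\theta\varepsilon))$ in (i) and $O(\frac{L}{\theta m_0}\log\frac1\varepsilon)$ in (ii).

**Corollary 4.2** *Let $C=H_1$, $Q=H_2$ and $L>1$, and suppose that $\operatorname{ran}A+\operatorname{ran}B$ is not closed. Let $\sigma\le2(1-\theta)$. For all $x_1$ in a dense $G_\delta$ subset of $H$, the scheme (1.2)–(1.3) has the following properties.*

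(i) *For the exact search with $\theta<1/2$, we have $1/\lambda_k\to\|AA^*+BB^*\|$.*

(ii) *For $\gamma\ge0.9$ and $\theta\le1/3$, the largest real root $\mu$ of*

$$\prod_{k\le n}\big(1-\sigma\delta_k\lambda_k\mu(1-\lambda_k\mu)\big)=1$$

*tends to $\|AA^*+BB^*\|$ as $n\to\infty$.*

***Proof*** Let $\Sigma$ be the spectrum of $M$ on $(\ker K)^\perp$. Its maximum is $L$. Its minimum is $0$, because $\operatorname{ran}K$ is not closed.

For each open interval $I$ with rational endpoints that meets $\Sigma$, the kernel of $\mathbf 1_I(M)M$ is a proper closed subspace. For $x_1$ outside these countably many subspaces, $\nu_1$ has support $\Sigma$. Theorem 3.8 then applies with $m=0$ and $\Lambda=L$, which proves (i).

Let $P_n(\mu)$ be the product in (ii). By Theorem 3.8, $P_n(L)^{1/n}\to1$. For large $k$ we also have $\lambda_k\mu>0.54$ whenever $\mu\ge0.9L$, so $p_k'$ has a positive lower bound there, uniformly in $k$. Each of the finitely many earlier factors is at least $1/2$. Thus, for every small $\eta>0$,

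$$P_n(L-\eta)\to0\qquad\text{and}\qquad\inf_{\mu\ge L+\eta}P_n(\mu)\to\infty.$$

The largest root eventually lies in $(L-\eta,L+\eta)$. □

## 5 Examples

The following examples are worked out analytically.

***Example 5.1*** Let $H_1=H_2=H_3=C=Q=L^2([0,2\pi])$, and let $A$ and $B$ both be multiplication by $t$. Suppose that $x_1^1-x_1^2\ne0$ almost everywhere. On the range of $M$, the operator $M$ is multiplication by $2t^2$. Hence $m=0$ and $\Lambda=L=8\pi^2$.

Take $\sigma=0.7$, $\theta=0.01$ and $\gamma=0.9$. The bound (1.4) guarantees $\lambda_kL\ge0.009$, whereas Theorem 3.8 gives $0.6<\lambda_kL<1.35$ for all large $k$. With the exact search, $\lambda_k\to1/(8\pi^2)$.

The convergence is not R-linear, because $\|g_{k+1}\|\ge(1-2\eta)^k\|\mathbf 1_{[0,\eta]}(M)g_1\|$ for every small $\eta>0$. So the threshold $1/L$ in Theorem 3.4 cannot be raised to $1.35/L$.

***Example 5.2*** Let $S=H$ and $K=\sqrt L\,I$. Then $\lambda_kL\le\theta$, and (1.3) reads $x_{k+1}=(1-\sigma\lambda_kL)x_k$. For small $\theta$, reaching relative accuracy $\varepsilon$ takes at least a constant multiple of $\theta^{-1}\log(1/\varepsilon)$ iterations. The additive dependence on $\theta$ in Theorem 4.1 is therefore necessary, up to the factor $\sqrt{\log_2(1/\theta)}$.

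***Example 5.3*** Let $S=H=\mathbb R^2$, take $s_k=1$, and replace $M$ by $L$ times the rotation through a right angle. This operator is monotone and $L$-Lipschitz, and (3.1) forces $t=\lambda_kL\le\theta$. Each iteration multiplies the norm of the residual by $\sqrt{1-t^2+t^4}$.

After division by $n$, the right side of (3.9) has upper limit $O(\theta\sqrt{\log(1/\theta)})$. Thus (3.9) fails for small $\theta$, and Theorem 3.5 does not extend to all monotone linear operators.

***Remark 5.4*** The constants $0.9$ and $1/3$ in (C3) come from the proof, and we do not claim that they are optimal. Theorems 3.4, 3.5 and 4.1 allow every backtracking factor, including the value $0.54$ used by Jolaoso et al. (2020). Theorem 3.8 does not cover such coarse backtracking, nor constraints that remain active.
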